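# ADVERSARIAL DISCERNMENT: EXACT AND MINIMAX-OPTIMAL BLOCK-IDENTIFICATION WITHOUT VIEW LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Self-supervised learning can isolate the latent variables that two observations have in common. When these variables change from pair to pair and no label names them, the recent Disc-InfoMax objective infers them by gating the representation residual. Its guarantee requires infinite data, a known latent dimension and a vanishing bandwidth, and we show that it can fail as stated. We propose *adversarial discernment*, in which a critic chooses, at a price, the bandwidth of the alignment penalty for each observation. We prove two main results. First, the resulting objective identifies the shared blocks exactly at any fixed gate bandwidth below an explicit threshold, without differentiability or knowledge of the latent dimension. Second, for $n$ latents and $C^r$ maps, a single-level empirical version attains error $O(N^{-r/n})$ from $N$ unlabeled pairs. No estimator has a better rate, even one given the view labels and the true latent values.

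## 1 INTRODUCTION

Joint-embedding self-supervised learning (SSL) trains an encoder $g$ on paired observations $(X,X')$ by shrinking the residual

$$\Delta=g(X)-g(X') \tag{1}$$

while preventing collapse. Causal representation learning (CRL) explains what this achieves. If every pair shares the same latent variables, the encoder recovers them as a block (von Kügelgen et al., 2021). If the shared set varies and view labels are available, it recovers several blocks at once (Yao et al., 2024).

Disc-InfoMax (Anonymous, 2027) dispenses with the labels. It multiplies each residual coordinate by a gate of bandwidth $\sigma$, minimizes the gated residual, and then opens as many gates as possible. Its main theorem asserts that limits of optimal encoders as $\sigma\to0^+$ identify every shared block. The encoders are diffeomorphisms of the correct dimension, and finite-sample consistency is left open.

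There is an obstacle at every positive bandwidth. An unshared latent sometimes takes nearly equal values by chance, so the true encoder pays a penalty that an entangled encoder can undercut. This preference can survive the limit $\sigma\to0^+$. Our remedy is to penalize near-coincidences only where they exceed a chance level.

Our contributions are the following:

- **Exact Identifiability at a Fixed Bandwidth:** Theorem 1 recovers the shared blocks, the hidden masks and the latent dimension. It needs no limit, no compact parameter space and no smoothness, and the outer problem need only be solved approximately.
- **The Minimax Rate without Labels:** Theorem 2 gives error $O(N^{-r/n})$, with no logarithmic factor. Theorem 3 gives a matching lower bound under full supervision.
- **Counterexamples:** Section 4 shows that the original objective must be modified, and that global invertibility of a block requires an additional condition.

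## 2 PROBLEM FORMULATION: PAIRS WITH A HIDDEN SHARED SET

**Latent Pairs $(Z,Z',S)$** The latents $Z,Z'$ lie in an open set $\mathcal Z\subseteq\mathbb R^n$ and satisfy $Z_S=Z'_S$ for an unobserved random set $S\subseteq[n]$. A *pattern* is a value $T$ that $S$ takes with positive probability. On the event $S=T$ we write $Z=(c,y)$ and $Z'=(c,y')$, where $c$ collects the coordinates in $T$. By ordering each pair at random, we may assume that $(Z,Z',S)$ and $(Z',Z,S)$ have the same law.

**Assumption 1.**

- (a) $Z$ has a locally bounded density.
- (b) For each pattern $T$, the law of $(c,y,y')$ restricted to $\{S=T\}$ has a density $q_T$. It vanishes outside a connected open set $\Omega_T$ of triples with $(c,y),(c,y')\in\mathcal Z$, and is locally bounded away from zero on $\Omega_T$.
- (c) There is a nonempty open convex set $\mathcal C\subseteq\mathcal Z$ such that $(c,y,y)\in\Omega_T$ for every $T$ and every $(c,y)\in\mathcal C$.
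- (d) For some $B>0$, $P(i\notin S,\ Z'_i\in E\mid Z)\le B|E|$ for all $i$ and all Borel sets $E\subseteq\mathbb R$.

The latents may be dependent, and $S$ may depend on them.

The Disc-InfoMax model fills masked causal variables with independent noise and assumes (a). It satisfies (b) and (c) whenever the causal and noise densities are continuous and positive on connected open supports, with the noise support containing the causal one. Indeed, each mask pair contributes a marginal of the product density, whose support is open, connected, and contains the diagonal over the causal support. Any open convex subset of that support can serve as $\mathcal C$. Condition (d) is additional, and we relax it in App. B.3.

**Observations and Encoders** We observe $X=f(Z)$ and $X'=f(Z')$, where $f$ is a homeomorphism onto $\mathcal X\subseteq\mathbb R^d$. An *encoder* is a continuous injective map $g:\mathcal X\to\mathbb R^m$ with $m\ge n$, and we write $h=g\circ f$. If $m>n$, we assume that no latent belongs to every pattern. In the setting of Sec. 3.2, this can be arranged by adding pairs of independent observations.

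**Closed Blocks** Let $\mathrm{cl}(i)$ be the intersection of all patterns containing $i$, with an empty intersection read as $[n]$. A set $Q$ is *closed* if $\mathrm{cl}(i)\subseteq Q$ for all $i\in Q$. All patterns, and all sets built from them by unions and intersections, are closed. The patterns *distinguish the latents* if, for any two latents, some pattern contains exactly one of them. Equivalently, the sets $\mathrm{cl}(i)$ are distinct.

The *separation* $\delta$ is the smallest positive number among $P(i\in S,\ i'\notin S)$ and $P(i'\notin S)$, or $1$ if there is none. For example, sharing each latent independently with probability $1/2$ gives $\delta=1/4$, although each pattern has probability $2^{-n}$.

**Definition 1 (Block-Identifiability).** An encoder *block-identifies* $Z_Q$ if $h_K(z)=\psi(z_Q)$ on $\mathcal C$ for a set $K$ of $|Q|$ outputs and a homeomorphism $\psi$ onto its image.

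## 3 ADVERSARIAL DISCERNMENT FOR IDENTIFIABILITY

### 3.1 Theoretical Foundation: Identification at a Fixed Bandwidth

**Core Question** A small nonzero residual may come from a misaligned shared variable or from a chance near-coincidence. *Can an objective penalize the first and ignore the second?*

For the true encoder, a nonzero residual of size at most $s$ has conditional probability $O(s)$ at every observation. We let a critic search for an observation and a scale where this bound fails. Define the gate and the gated residual by

$$\Phi^{(s)}(t)=e^{-t^2/(2s^2)},\qquad \rho_s(t)=|t|\,\Phi^{(s)}(t),\qquad \rho_0=0 .$$

**Definition 2 (Adversarial Discernment).** For a price $\beta>0$ and a bandwidth $\sigma>0$, the *discernment* and the *gate mass* are

$$D(g)=\sum_{j=1}^m\sup_{s(\cdot)}\mathbb E\big[\rho_{s(X)}(\Delta_j)-\beta s(X)^2\big],\qquad G(g)=\sum_{j=1}^m\mathbb E\,\Phi^{(\sigma)}(\Delta_j), \tag{2}$$

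where $s$ ranges over bounded measurable functions $\mathcal X\to[0,\infty)$.

Neither functional uses labels, and both are Lipschitz in $g$ for the $L^1$ norm. We keep the bi-level form of Disc-InfoMax:

$$\text{Inner:}\quad \mathcal G^\circ=\operatorname*{argmin}_{g\in\mathcal G}D(g),\qquad\qquad \text{Outer:}\quad \operatorname*{maximize}_{g\in\mathcal G^\circ}\ G(g). \tag{3}$$

**Theorem 1 (Exact Block-Identifiability).** Let Assumption 1 hold. Let $\mathcal G$ be any class of encoders containing $g^\circ=(\alpha f^{-1},0)$ for some $\alpha\ge2B/\beta$, and suppose that

$$2m\beta\sigma<\delta .$$

Then the inner minimum is zero. For every $g\in\mathcal G^\circ$ with $G(g)>\sup_{\mathcal G^\circ}G-(\delta-2m\beta\sigma)$, there is an injection $\pi:[n]\to[m]$ with the following properties.

1. **Dimension.** The $m-n$ outputs outside $\pi([n])$ are constant on $\mathcal C$.
2. **Masks.** Almost surely, $S=\{i:\Delta_{\pi(i)}=0\}$.
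3. **Blocks.** For every closed $Q$, $h_{\pi(Q)}(z)=\psi_Q(z_Q)$ on $\mathcal C$, where $\psi_Q$ is a local homeomorphism.
4. **Invertibility.** If the patterns distinguish the latents, or if $h(\mathcal C)$ is convex, then $g$ block-identifies $Z_Q$ for every closed $Q$.

*Proof Sketch.* Zero discernment forces a dichotomy: under each pattern, an output is tied ($\Delta_j=0$) either always or almost never. The gate mass counts ties up to an error $2m\beta\sigma$. Hall's theorem matches each latent to an output that depends on it, and any dependence beyond $\mathrm{cl}(i)$ loses at least $\delta$ in expected ties. The full proof is in App. B.

**Scope** When $\mathcal C=\mathcal Z$, the learner can restrict $\mathcal G$ to encoders with convex range, a class that contains $g^\circ$. Part 4 then holds for arbitrary patterns. Other constraints, such as an entropy condition, may be retained if $g^\circ$ satisfies them. If $h$ is a smooth embedding, its block-triangular Jacobian makes each $\psi_Q$ in part 4 a diffeomorphism, which is the conclusion sought by Disc-InfoMax.

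### 3.2 Learning from Finitely Many Pairs

Rates require quantitative regularity. Let $\mathcal B_R$ be the set of $C^r$ functions on $[0,1]^n$ whose partial derivatives of orders $0,\dots,r$ are bounded by $R$.

**Assumption 2.** The latents lie in $[0,1]^n$, and $a\le q_T\le b$ on the whole cube of triples for every pattern, where $0<a\le1\le b$. The class $\mathcal G$ contains $g^\circ=(f^{-1},0)$. For each $g\in\mathcal G$, the map $h$ is $L$-bi-Lipschitz and $C^r$, for an integer $r\ge2$, with partial derivatives of orders $1,\dots,r$ bounded by $L$. Either the patterns distinguish the latents, or every $g\in\mathcal G$ has convex range.

**The Empirical Objective** Let $\hat{\mathbb E}$ average over $N$ independent pairs, each listed in both orders. We restrict the critic to a class $\mathcal W$, add a small linear price, and merge the two levels:

$$\hat D(g)=\sum_{j}\sup_{w\in\mathcal W}\hat{\mathbb E}\Big[\rho_{|w(X)|}(\Delta_j)-\beta|w(X)|\big(|w(X)|+\sigma\big)\Big], \tag{4}$$

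$$\hat{\mathcal L}(g)=\gamma^{-1}\hat D(g)-\hat G(g),\qquad \hat G(g)=\sum_j\hat{\mathbb E}\,\Phi^{(\sigma)}(\Delta_j). \tag{5}$$

We require $\mathcal B_{R_0}\subseteq\{w\circ f:w\in\mathcal W\}\subseteq\mathcal B_R$. If $f$ is a $C^r$ embedding, a large enough ball of $C^r(\mathbb R^d)$ qualifies.

We measure the distance to exact block-identification by

$$\mathrm{Err}^\Lambda_Q(g)=\min_{|K|=|Q|}\ \inf_{\psi\ \Lambda\text{-bi-Lipschitz}}\mathbb E\,\|g_K(X)-\psi(Z_Q)\|. \tag{6}$$

This error controls both leakage from other latents and loss of information about $Z_Q$.

**Theorem 2 (Finite-Sample Block-Identifiability).** Let Assumption 2 hold and let $\beta\ge2b/a$. There are $\sigma_0,\Lambda>0$, and for each fixed $\sigma\le\sigma_0$ there are $R_0,\gamma_0>0$, such that the following holds for all $\gamma\le\gamma_0$. With probability at least $1-CN^{-r/n}/\gamma$, every $g\in\mathcal G$ with $\hat{\mathcal L}(g)\le\inf_{\mathcal G}\hat{\mathcal L}+a/8$ satisfies

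$$\mathrm{Err}^\Lambda_Q(g)\le C\gamma\qquad\text{for every closed }Q .$$

The constants depend only on $n,m,r,L,a,b,\beta,\sigma$, except that $C$ also depends on $R$.

Thus, for large $N$, the choice $\gamma=tN^{-r/n}$ gives error at most $CtN^{-r/n}$ with probability at least $1-C/t$. The bandwidth $\sigma$ is never annealed.

*Proof Sketch.* Critics shaped as fixed bumps force an approximate version of the dichotomy. If an output is nearly invariant under a pattern, its own leakage is an admissible critic, and that critic earns a payoff proportional to the leakage. A multiscale bound controls the sampling error. The full proof is in App. C.

For the lower bound, let $\mathcal F$ consist of the diffeomorphisms of $[0,1]^n$ whose inverses are within a fixed small $C^r$ distance of the identity. Take uniform latents, with $q_T\equiv P(S=T)$. Then Assumption 2 holds for every $f\in\mathcal F$, with $L=2$ and $\mathcal G=\{(\tilde f^{-1},0):\tilde f\in\mathcal F\}$.

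**Theorem 3 (Supervision Does Not Improve the Rate).** In this model, fix $\Lambda\ge1$ and a closed set $Q$ with $\emptyset\ne Q\ne[n]$. There is $c_1=c_1(n,r,\Lambda)>0$ such that, for every estimator $\hat g$ based on $N$ copies of $(X,X',Z,Z',S)$, some $f\in\mathcal F$ satisfies

$$P\big(\mathrm{Err}^\Lambda_Q(\hat g)<c_1N^{-r/n}\big)\le2^me^{-N/2}.$$

## 4 COUNTEREXAMPLES

### 4.1 The Original Objective

The inner objective of Disc-InfoMax is $\mathbb E\|\Phi^{(\sigma)}(\Delta)\odot\Delta\|_2^2$ minus the entropies of the two representations, computed after an optimized diffeomorphism onto the unit cube.

**Proposition 1.** Theorem 1 of Anonymous (2027) fails for a compact class of linear encoders that contains $f^{-1}$.

*Proof.* Let $n=m=2$ and $f=\mathrm{id}$, with causal variables and noise uniform on $(0,1)^2$. Give both views the same mask, uniform on $\{(1,0),(0,1)\}$. Let the encoders be the matrices $A$ with $|\det A|=1$ and entries in $[-4,4]$. The projection $A^{-1}$ attains the maximal entropy, zero. The inner loss is therefore

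$$\tfrac12\sum_{i,j}\mathbb E\big[(A_{ji}U)^2e^{-(A_{ji}U)^2/\sigma^2}\big],$$

where $U$ has density $(1-|u|)_+$. Measure this loss in units of $\sqrt\pi\sigma^3/4$. By dominated convergence, an entry that tends to $\alpha\ne0$ as $\sigma\to0$ contributes $1/|\alpha|+o(1)$.

The matrix $\left(\begin{smallmatrix}3&4\\2&3\end{smallmatrix}\right)$ thus costs $17/12+o(1)$. A matrix that identifies both latents is diagonal or antidiagonal, with nonzero entries of sizes $\alpha$ and $1/\alpha$. Any sequence converging to it costs at least $\alpha+1/\alpha-o(1)\ge2-o(1)$. Bi-level optimizers have accumulation points by compactness, and none of these identifies both latents. □

The original proof shows that the inner loss of $f^{-1}$ tends to zero. This does not make $f^{-1}$ an inner minimizer.

### 4.2 Global Invertibility

The hypothesis in part 4 of Theorem 1 cannot be dropped. Take uniform latents on $(0,1)\times(0,4\pi)\times(0,1)$, the single pattern $\{1,2\}$, and

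$$h(z)=(e^{z_1}\cos z_2,\ e^{z_1}\sin z_2,\ z_2+z_3).$$

This is a diffeomorphism onto its image. Its residual $(0,0,Z_3-Z_3')$ equals that of $f^{-1}$, so no objective based only on $(X,X',\Delta)$ can separate the two encoders. Yet its first two outputs determine $z_2$ only modulo $2\pi$.

## 5 RELATED WORK

### 5.1 Self-Supervised Learning

Von Kügelgen et al. (2021) introduced block-identifiability for a fixed content block, and Lyu et al. (2022) analyzed that setting with finite samples. Hua et al. (2026) identify a fixed invariant–variant split without reconstruction. For varying shared sets, Yao et al. (2024) combine labeled alignment with an information-sharing regularizer and develop an algebra of identified blocks. Our closest predecessor is Disc-InfoMax (Anonymous, 2027), from which we take the problem, the residual gate and the gate-mass regularizer. The priced critic and its analysis are our additions.

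### 5.2 Causal Representation Learning

Hidden changes are treated by Locatello et al. (2020) for independent factors, and by Brehmer et al. (2022) and Li et al. (2025) for latent causal models. Their theorems assume that a generative model matches the pair distribution exactly. Cao et al. (2026) identify residual coordinates with a minimum-weight code of hidden targets, using labeled environments and smooth charts. They also recover the causal graph, which we do not attempt. Their finite-sample graph-recovery guarantee is for an affine–probit model, and that of Lee et al. (2026) is for linear mixing. We know of no earlier minimax rate for nonparametric mixing with unlabeled, varying shared sets.

Several of our tools have precedents. The matching-and-counting step is a topological version of the determinant argument used by Lachapelle et al. (2022) and Cao et al. (2026). Offset empirical processes were developed by Liang et al. (2015), and lower bounds from families of bumps are classical (Tsybakov, 2009). Krieg and Sonnleitner (2024) showed that random points achieve the rate $N^{-r/n}$ for $L^1$ recovery from exact function values. Theorem 2 reaches that supervised rate without observing any function value.

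## 6 CONCLUSION

Charging for near-coincidences only above chance level gives an objective that identifies shared blocks exactly at a fixed bandwidth. Its empirical version learns from unlabeled pairs at the fully supervised minimax rate.

**Limitations** As in Disc-InfoMax, encoders are assumed injective, shared latents agree exactly, and the class must contain a true encoder. The constants in Theorem 2 depend on the dimension, and some come from a compactness argument. Attaining the rate requires tuning $\gamma$ to $r/n$. Our results concern approximate global optimizers; we give neither a convergence guarantee for gradient methods nor experiments.

## A NOTATION AND STANDARD TOOLS

We write $|E|$ for Lebesgue measure or cardinality, and $\|v\|_1$ for the Lebesgue $L^1$ norm on the unit cube. Put

$$G^*=m-n+\mathbb E|S| .$$

Counting exact ties gives $G(g^\circ)\ge G^*$. Differentiation shows that $\rho_s(t)$ is $1$-Lipschitz in $t$ and $2$-Lipschitz in $s$.

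Besides the Hoeffding and Bernstein inequalities and the Arzelà–Ascoli theorem, we use the following.

- **Invariance of domain.** A continuous injection from a nonempty open subset of $\mathbb R^k$ into $\mathbb R^{k'}$ requires $k'\ge k$, and is an open map if $k'=k$.
- **Hall's theorem.** In a finite bipartite graph, if every set $I$ of left vertices has at least $|I|$ neighbors, some matching covers all left vertices.
- **Contraction with an offset** (Meir and Zhang, 2003). Let $\xi_l$ be independent uniform signs. If $|F_l(v)-F_l(v')|\le|H_l(v)-H_l(v')|$ for all $l,v,v'$, then for any function $o$,
$$\mathbb E\sup_v\Big[o(v)+\sum_l\xi_lF_l(v)\Big]\le\mathbb E\sup_v\Big[o(v)+\sum_l\xi_lH_l(v)\Big].$$

## B PROOFS FOR EXACT IDENTIFIABILITY

Sec. B.1 describes encoders with zero discernment, Sec. B.2 turns tie counts into block structure, and Sec. B.3 combines the two.

### B.1 Properties of the Inner Minimizers

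**Lemma 1 (Chance-Level Residuals).** We have $D(g)\ge0$, with equality if and only if, almost surely,

$$\mathbb E[\rho_s(\Delta_j)\mid X]\le\beta s^2\qquad\text{for all }j\text{ and }s>0. \tag{7}$$

In that case, almost surely and for all $t>0$,

$$\mathbb E\big[\Phi^{(t)}(\Delta_j)\mathbf 1\{\Delta_j\ne0\}\mid X\big]\le2\beta t,\qquad P(0<|\Delta_j|\le t\mid X)\le4\beta t. \tag{8}$$

*Proof.* The critic $s\equiv0$ shows that each summand of $D$ is nonnegative. Conditioning on $X$ shows that (7) implies $D(g)=0$. If (7) fails, continuity in $s$ gives a rational $s_0$ for which it fails on a set $E$ of positive probability. The critic $s_0\mathbf 1_E$ then has positive payoff.

For $x\ne0$, put $u_0=|x|/(\sqrt2t)$. Substituting $|x|/s=u_0+u$ and using $(u_0+u)^2/2\le u_0^2+u^2$ gives

$$\int_0^{\sqrt2t}\frac{\rho_s(x)}{s^2}\,ds=\int_0^\infty e^{-(u_0+u)^2/2}\,du\ge\frac{\sqrt\pi}{2}\,\Phi^{(t)}(x).$$

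By Tonelli's theorem and (7), the first quantity in (8) is at most $2\sqrt{2/\pi}\,\beta t\le2\beta t$. The second bound follows because $\Phi^{(t)}\ge1/2$ on $[-t,t]$. □

**Lemma 2 (Always or Almost Never Tied).** Let $D(g)=0$, and fix an output $j$ and a pattern $T$. The function $F(c,y,y')=h_j(c,y)-h_j(c,y')$ either vanishes identically on $\Omega_T$ or is nonzero almost everywhere on $\Omega_T$.

*Proof.* The case $T=[n]$ is trivial. Otherwise, take an open box $U\times Y\times Y'$ with compact closure in $\Omega_T$. If $T=\emptyset$, then $U$ is a point.

**1. A Pointwise Bound.** On the box, $q_T$ is bounded below and the densities of $Z$ and $Z'$ are bounded above. Conditioning on $X$ is the same as conditioning on $Z$. Hence (8) gives a constant $K_0$ such that

$$\big|\{y'\in Y':0<|F(c,y,y')|<t\}\big|\le K_0t \tag{9}$$

for all $t>0$ and almost every $(c,y)\in U\times Y$. The left side is lower semicontinuous in $(c,y)$ by Fatou's lemma, so (9) holds for every $(c,y)\in U\times Y$. By exchangeability, it also holds with the roles of $(y,Y)$ and $(y',Y')$ exchanged.

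**2. Ties Fill a Fiber.** Call $c$ *tied* if $F(c,\cdot,\cdot)$ vanishes on a subset of $Y\times Y'$ of positive measure. For such $c$, Fubini's theorem gives a value $\lambda=h_j(c,y_0)$, with $y_0\in Y$, for which $E=\{y'\in Y':h_j(c,y')=\lambda\}$ has positive measure.

If $h_j(c,\cdot)$ were not constant on the connected set $Y$, it would take values $\lambda'\ne\lambda$ arbitrarily close to $\lambda$. Then (9) would give $|E|\le2K_0|\lambda'-\lambda|$, a contradiction. So $h_j(c,\cdot)\equiv\lambda$ on $Y$. The same argument with the roles exchanged gives $h_j(c,\cdot)\equiv\lambda$ on $Y'$. Thus $c$ is tied exactly when $F(c,\cdot,\cdot)\equiv0$ on $Y\times Y'$.

**3. Ties Spread across Fibers.** By Step 2, the set of tied points is closed in $U$. Choose $t$ with $K_0t<|Y'|$. If $\tilde c$ is close enough to a tied point, uniform continuity gives $|F(\tilde c,\cdot,\cdot)|<t$ on $Y\times Y'$, and (9) shows that $\tilde c$ is tied. The set of tied points is therefore also open, so it is empty or equals $U$.

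On every such box, then, $F$ is either identically zero or almost everywhere nonzero. Boxes of different kinds cannot overlap, and countably many boxes cover the connected set $\Omega_T$. Hence only one kind occurs. □

In the first case of Lemma 2, call $T$ *invariant* for $j$. Let $A_j$ be the intersection of the patterns invariant for $j$.

**Lemma 3 (Dependence Sets).** If $D(g)=0$, then $h_j$ depends only on $z_{A_j}$ on $\mathcal C$, and

$$G(g)\le\sum_jP(A_j\subseteq S)+2m\beta\sigma .$$

*Proof.* If $i\notin A_j$, some invariant pattern omits $i$. By Assumption 1(c), $h_j$ is then locally constant along direction $i$ throughout $\mathcal C$. Each slice of $\mathcal C$ with $z_{A_j}$ fixed is relatively open and convex, so any two of its points are joined within it by an axis-parallel polygonal path. This proves the first claim.

By Lemma 2, $P(\Delta_j=0)$ is the probability that $S$ is invariant for $j$, which is at most $P(A_j\subseteq S)$. Now apply (8) with $t=\sigma$. □

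### B.2 From Tie Counts to Blocks

**Lemma 4 (Matching and Gap).** Let $A_1,\dots,A_m\subseteq[n]$.

- (a) Suppose $h:\mathcal C\to\mathbb R^m$ is continuous and injective, and each $h_j$ depends only on $z_{A_j}$. Then there is an injection $\pi:[n]\to[m]$ with $i\in A_{\pi(i)}$ for all $i$.
- (b) Suppose such an injection exists and $\sum_jP(A_j\subseteq S)>G^*-\delta$. Then

$$A_{\pi(i)}\subseteq\mathrm{cl}(i)\ \text{ for all }i,\qquad A_j=\emptyset\ \text{ for all }j\notin\pi([n]). \tag{10}$$

*Proof.* (a) For $I\subseteq[n]$, let $J=\{j:A_j\cap I\ne\emptyset\}$. Varying $z_I$ in a small box changes only $h_J$, so $h_J$ is injective on that box. Invariance of domain gives $|J|\ge|I|$, and Hall's theorem applies.

(b) We have $P(A_{\pi(i)}\subseteq S)\le P(i\in S)$, and each unmatched term is at most $1$. These bounds sum to $G^*$. If $i'\in A_{\pi(i)}\setminus\mathrm{cl}(i)$, the corresponding term falls short of its bound by at least $P(i\in S,\ i'\notin S)\ge\delta$. If $j$ is unmatched and $i'\in A_j$, then $m>n$, so some pattern omits $i'$. That term falls short by at least $P(i'\notin S)\ge\delta$. Both cases contradict the hypothesis. □

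**Lemma 5 (Invertibility of Blocks).** Let $k:\mathcal C\to\mathbb R^n$ be continuous and injective, with each $k_i$ depending only on $z_{\mathrm{cl}(i)}$. For closed $Q$, write $k_Q(z)=\psi_Q(z_Q)$. Then $\psi_Q$ is a local homeomorphism. It is a homeomorphism onto its image if $k(\mathcal C)$ is convex or the patterns distinguish the latents.

*Proof.* The map $\psi_Q$ is continuous, so by invariance of domain it suffices to prove local and global injectivity, respectively. We may assume $\emptyset\ne Q\ne[n]$.

For $\lambda\in\mathbb R^Q$, the slice of $k(\mathcal C)$ over $\lambda$ is the union of the sets

$$O_c=\{k_{Q^c}(c,y):(c,y)\in\mathcal C\},\qquad c\in\psi_Q^{-1}(\lambda).$$

These sets are disjoint because $k$ is injective, and open by invariance of domain. Let $V\subseteq k(\mathcal C)$ be open and convex. Each nonempty slice of $V$ is connected, so it lies in a single $O_c$. Hence $\psi_Q$ is injective on the $Q$-projection of $k^{-1}(V)$, which is open. Since $k(\mathcal C)$ is open, small balls $V$ give local injectivity. The choice $V=k(\mathcal C)$ settles the convex case.

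Now suppose the sets $\mathrm{cl}(i)$ are distinct. Each is closed, and $\mathrm{cl}(i')\subseteq\mathrm{cl}(i)\setminus\{i\}$ whenever $i'\in\mathrm{cl}(i)\setminus\{i\}$. Thus $k_i$ is the only component of $\psi_{\mathrm{cl}(i)}$ that varies with $z_i$. Local injectivity and convexity make $k_i$ strictly monotone in $z_i$ when the other coordinates in $\mathrm{cl}(i)$ are fixed. By induction on $|\mathrm{cl}(i)|$, the vector $k_Q(z)$ determines each $z_i$ with $i\in Q$. □

### B.3 Proof of Theorem 1

For $g^\circ$, Assumption 1(d) gives

$$\mathbb E[\rho_s(\Delta_j)\mid X]\le B\int\rho_s(\alpha t)\,dt=\frac{2Bs^2}{\alpha}\le\beta s^2 .$$

So $D(g^\circ)=0$ by Lemma 1, and $\sup_{\mathcal G^\circ}G\ge G^*$. For $g$ as in the theorem, Lemma 3 then gives $\sum_jP(A_j\subseteq S)>G^*-\delta$. Lemma 4 provides $\pi$ satisfying (10), which proves part 1. The map $k=(h_{\pi(i)})_{i\in[n]}$ is consequently injective on $\mathcal C$, and Lemma 5 proves parts 3 and 4.

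For part 2, fix $i$ and a pattern $T$. If $i\notin T$, then $T$ is not invariant for $\pi(i)$, because $i\in A_{\pi(i)}$. If $i\in T$, then $A_{\pi(i)}\subseteq\mathrm{cl}(i)\subseteq T$. The function $F$ of Lemma 2 then vanishes near the diagonal over $\mathcal C$, so $T$ is invariant. Lemma 2 now gives part 2. □

**Remark (Locally Bounded Densities).** Suppose Assumption 1(d) holds only with a locally bounded function $B(z)$. Let $\beta$ and $\sigma$ be positive continuous functions of $X$, with $\beta(f(z))\ge2B(z)/\alpha$ and with $\beta\sigma$ a constant below $\delta/(2m)$. The proof is unchanged, because (8) holds for all $t$ simultaneously and Lemma 2 uses only a local bound on $\beta$.

## C PROOFS FOR THE MINIMAX RATE

Let Assumption 2 hold, and put $B=b/a$. If there are $M$ patterns, then $aM\le1\le bM$, and the density of $Z$ lies in $[aM,bM]\subseteq[1/B,B]$. Assumption 1 holds on the open cube with this $B$, and $\delta\ge a$.

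Let $\Pi_A$ average a function over the coordinates outside $A$, with respect to Lebesgue measure. These operators are $L^1$ contractions and satisfy $\Pi_A\Pi_{A'}=\Pi_{A\cap A'}$.

### C.1 Sampling Error and Rigidity

Write $\zeta=(Z,Z',S)$. Let $P$ and $P_N$ denote expectation under its law and under the empirical law of $N$ independent copies.

**Lemma 6 (Offset Deviation Bound).** Let $F(\zeta,t)$ be $\Gamma$-Lipschitz in $t$, with $F(\zeta,0)=0$. Let $\iota\in\{0,1\}$ and $\tau>0$. Then

$$\mathbb E\sup_{v\in\mathcal B_R}\Big[(P_N-P)F\big(\zeta,v(Z)-\iota v(Z')\big)-\tau\|v\|_1\Big]\le CN^{-r/n},$$

where $C$ depends only on $n,r,R,B,\Gamma,\tau$. The supremum is nonnegative.

*Proof.* Nonnegativity follows by taking $v=0$.

**1. Reduction to a Linear Process.** Let $\mathfrak R(v)=N^{-1}\sum_l\xi_lv(Z_l)$. Symmetrize with an independent sample, assigning half of the offset to each sample. Apply contraction with an offset, then separate the terms in $Z_l$ and $Z'_l$, halving the offset again. This bounds the left side by

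$$4\Gamma\,\mathbb E\sup_{v\in\mathcal B_R}\big[\mathfrak R(v)-\tau'\|v\|_1\big],\qquad\tau'=\tau/(4\Gamma).$$

**2. Multiscale Decomposition.** Let $\mathsf P_k$ be the $L^2$ projection onto functions that are polynomials of degree less than $r$ on each dyadic cube of side $2^{-k}$. On the unit cube this projection has a bounded kernel. Rescaling and Taylor's theorem give

$$\|\mathsf P_kv\|_1\le C\|v\|_1,\qquad\|v-\mathsf P_kv\|_\infty\le C2^{-kr}.$$

Let $J$ be the largest integer with $2^{Jn}\le N$. The remainder $v-\mathsf P_Jv$ contributes at most $CN^{-r/n}$ to $\mathfrak R(v)$.

For $0\le k\le J$, put $v_k=\mathsf P_kv-\mathsf P_{k-1}v$, with $\mathsf P_{-1}=0$. Expand $v_k=\sum_\nu\theta_{k\nu}e_{k\nu}$ in monomials rescaled to the dyadic cubes. There are at most $C2^{kn}$ of these, each supported on one cube and bounded by $1$. Equivalence of norms on polynomials gives

$$|\theta_{k\nu}|\le C2^{-kr},\qquad 2^{-kn}\sum_\nu|\theta_{k\nu}|\le C\|v\|_1 .$$

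**3. Thresholding.** Put $\mu_k=N2^{-kn}\ge1$ and $Y_{k\nu}=\mu_k^{-1}\sum_l\xi_le_{k\nu}(Z_l)$. For $t_k=c_2\mu_k^{-1/4}$, the preceding bounds give

$$\mathfrak R(v_k)\le Ct_k\|v\|_1+C2^{-kr}2^{-kn}\sum_\nu(|Y_{k\nu}|-t_k)_+ .$$

The $\mu_k$ form a geometric sequence. We can therefore fix $c_2\in(0,1]$, independently of $N$, so that $C\sum_kt_k\le\tau'$. The offset then absorbs the first terms.

We have $\mathbb EY_{k\nu}^2\le B/\mu_k$, and Bernstein's inequality gives $P(|Y_{k\nu}|>t_k)\le2e^{-2c_3\sqrt{\mu_k}}$ for a constant $c_3>0$. By Cauchy–Schwarz, $\mathbb E(|Y_{k\nu}|-t_k)_+\le Ce^{-c_3\sqrt{\mu_k}}$. The second terms do not depend on $v$, and their total expectation is at most

$$C\sum_{k\le J}2^{-kr}e^{-c_3\sqrt{\mu_k}}=CN^{-r/n}\sum_{k\le J}\mu_k^{r/n}e^{-c_3\sqrt{\mu_k}}\le C'N^{-r/n}.\qquad\square$$

**Lemma 7 (Rigidity).** There are $\varepsilon_0,\Lambda>0$, depending only on $n,m,L$, with the following property. Let $h$ satisfy the conditions of Assumption 2, and suppose $\sum_j\|h_j-\Pi_{A_j}h_j\|_1\le\varepsilon_0$. Then there is an injection $\pi$ with $i\in A_{\pi(i)}$ for all $i$. If (10) also holds, then $\Pi_Qh_{\pi(Q)}$ is a $\Lambda$-bi-Lipschitz function of $z_Q$ for every closed $Q$.

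*Proof.* There are finitely many choices of the pattern family, the sets $A_j$, $\pi$ and $Q$, so we may fix them. If a claim fails, there is a sequence of counterexamples $h^{(\nu)}$ for which the sum in the hypothesis tends to zero. For the second claim, we may also require that the block maps are not $\nu$-bi-Lipschitz.

Translate so that $h^{(\nu)}(0)=0$. Since $r\ge2$, a subsequence converges in $C^1$. The limit $h$ is $L$-bi-Lipschitz, satisfies $h_j=\Pi_{A_j}h_j$, and has convex range if the $h^{(\nu)}$ do. Lemma 4(a) supplies a matching, which proves the first claim.

Under (10), the unmatched outputs of $h$ are constant. The matched outputs form a bi-Lipschitz map $k$, whose Jacobian is invertible on the closed cube. The Jacobian of $\psi=\Pi_Qh_{\pi(Q)}$ is a diagonal block of this block-triangular matrix, so it has a bounded inverse. Moreover, $\psi$ is injective on the closed cube:

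- If the patterns distinguish the latents, ordering them by $|\mathrm{cl}(i)|$ makes the Jacobian triangular, with diagonal entries that never vanish. Injectivity follows coordinate by coordinate.
- If the range is convex, then $k$ maps the open cube onto the interior of its range, by invariance of domain. By Lemma 5, $\psi$ maps the open cube of $\mathbb R^Q$ diffeomorphically onto a convex set. Its inverse has bounded derivative and is therefore Lipschitz. This lower bound on distances extends to the closed cube.

An injective $C^1$ map of a closed cube with invertible Jacobian is bi-Lipschitz. The maps $\Pi_Qh^{(\nu)}_{\pi(Q)}$ converge to $\psi$ in $C^1$, so they are eventually uniformly bi-Lipschitz. This is a contradiction. □

### C.2 Proof of Theorem 2

Put $\kappa=\beta\sigma$. We choose $\sigma_0\le1$ so that $\kappa$ meets three smallness conditions below, each involving only $n,m,a,b$.

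Let $\eta=\sigma/(32L\sqrt n)$. Fix a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on $[-1,1]^n$ and vanishes outside $[-2,2]^n$. For $z$ in the cube, put $w_z=\sigma\chi((\cdot-z)/\eta)$. Choose $R_0\ge2L$ so that every $w_z$ lies in $\mathcal B_{R_0}$. Choose $\gamma_0\le1$ with $(m+1)\gamma_0\le\kappa\sigma\eta^n$.

**1. A Good Event.** With probability at least $1-CN^{-r/n}/\gamma$, the following statements hold.

(E1) $\hat D(g^\circ)\le a\gamma/8$.

(E2) For every pattern $T$ and every $v\in\mathcal B_{R_0}$,

$$(P_N-P)\big[\mathbf 1\{S=T\}\,|v(Z)-v(Z')|\big]\ge-\tfrac a2\|v\|_1-\gamma,\qquad\hat{\mathbb E}|v(Z)|\le2B\|v\|_1+\gamma .$$

(E3) For every $g\in\mathcal G$, every $j$ and every $z$,

$$|\hat G(g)-G(g)|\le\tfrac a{16},\qquad\big|(\hat{\mathbb E}-\mathbb E)\big[\rho_{w_z(Z)}(\Delta_j)-2\kappa w_z(Z)\big]\big|\le\kappa\sigma\eta^n .$$

To verify these, treat the two orders of the sample separately; each is an i.i.d. sample from $P$.

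For (E1), let $\Delta^\circ$ be the residual of $g^\circ$, and take

$$F(\zeta,t)=\rho_{|t|}(\Delta_j^\circ)-\beta\min(t^2,R^2)-\kappa|t| .$$

Since $\beta\ge2B$, the encoder $g^\circ$ satisfies (7). Hence $PF(\zeta,v(Z))\le-(\kappa/B)\|v\|_1$ for $v\in\mathcal B_R$. Lemma 6 gives $\mathbb E\hat D(g^\circ)\le CN^{-r/n}$, and Markov's inequality applies.

For (E2), apply Lemma 6 and Markov's inequality to $F=-\mathbf 1\{S=T\}|t|$ with $(\iota,\tau)=(1,a/2)$, and to $F=|t|$ with $(\iota,\tau)=(0,B)$.

The functions in (E3) are uniformly bounded and uniformly Lipschitz in $(Z,Z')$. A finite net and Hoeffding's inequality give a failure probability that is exponentially small in $N$.

**2. Consequences of Near-Optimality.** On the good event, comparison with $g^\circ$ gives $\hat D(g)/\gamma-\hat G(g)\le a/4-\hat G(g^\circ)$. Each summand of $\hat D$ is nonnegative, and $0\le\hat G\le m$. Using (E3), we obtain

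$$\hat D(g)\le(m+1)\gamma,\qquad G(g)\ge G^*-3a/8. \tag{11}$$

**3. An Approximate Dichotomy.** Fix $j$ and a pattern $T\ne[n]$. Write $u=h_j$, and define

$$Y(c,y)=\{y':\sigma/8\le|u(c,y)-u(c,y')|\le\sigma/2\}.$$

For $z=(c,y)$, the critic $w_z\circ f^{-1}$ pays a price of at most $2\kappa w_z(Z)$. By (11) and (E3),

$$\mathbb E\,\rho_{w_z(Z)}(\Delta_j)\le2\kappa\sigma\eta^n+2\kappa B\sigma(4\eta)^n .$$

On the other hand, suppose that $S=T$, $\|Z-z\|_\infty\le\eta$ and $Z'_{T^c}\in Y(c,y)$. Then $w_z(Z)=\sigma$ and $|\Delta_j|\in[\sigma/16,9\sigma/16]$, so $\rho_{w_z(Z)}(\Delta_j)\ge\sigma/32$. This event has probability at least $a\eta^n|Y(c,y)|$. Therefore

$$|Y(c,y)|\le C_1\kappa\quad\text{for all }(c,y),\qquad C_1=C_1(n,a,b). \tag{12}$$

Require $C_1\kappa<1/2$. Let $\omega(c)=\max_yu(c,y)-\min_yu(c,y)$, which is continuous in $c$.

Suppose $\omega(c)\le\sigma/2$. By (12), for each $y$ the set $\{y':|u(c,y)-u(c,y')|<\sigma/8\}$ has measure greater than $1/2$. Any two of these sets intersect, so $\omega(c)<\sigma/4$. By connectedness, either $\omega<\sigma/4$ everywhere or $\omega>\sigma/2$ everywhere. In the first case, and also when $T=[n]$, call $T$ *nearly invariant* for $j$.

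In the second case, let $\lambda$ be any value of $u(c,\cdot)$. Some $y$ satisfies $|u(c,y)-\lambda|=\sigma/4$, and then $\{y':|u(c,y')-\lambda|\le\sigma/8\}\subseteq Y(c,y)$. So every interval of length $\sigma/8$ has a preimage under $u(c,\cdot)$ of measure at most $C_1\kappa$. Summing the gate over such intervals gives

$$\mathbb E\big[\Phi^{(\sigma)}(\Delta_j)\mathbf 1\{S=T\}\big]\le2bC_1\kappa\sum_{k\ge0}e^{-k^2/128}=:C_2\kappa .$$

Let $A_j$ be the intersection of the patterns nearly invariant for $j$, and require $m2^nC_2\kappa\le a/8$. Then $G(g)\le\sum_jP(A_j\subseteq S)+a/8$. With (11), this yields

$$\sum_jP(A_j\subseteq S)\ge G^*-a/2>G^*-\delta. \tag{13}$$

**4. The Leakage as a Critic.** Let $T$ be nearly invariant for $j$, and put $v=u-\Pi_Tu$. Then $|v|\le\sigma/4$ and $v\in\mathcal B_{R_0}$, so $v\circ f^{-1}$ is a critic. It pays a price of at most $2\kappa|v(Z)|$.

On $\{S=T\}$ we have $\Delta_j=v(Z)-v(Z')$, and hence $|\Delta_j|\le2\max(|v(Z)|,|v(Z')|)$. On that event,

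$$\tfrac12\big(\rho_{|v(Z)|}(\Delta_j)+\rho_{|v(Z')|}(\Delta_j)\big)\ge\tfrac12e^{-2}|\Delta_j|\ge\tfrac1{15}|v(Z)-v(Z')| .$$

Since $\Pi_Tv=0$ and $q_T\ge a$, Jensen's inequality gives $P[\mathbf 1\{S=T\}|v(Z)-v(Z')|]\ge a\|v\|_1$. Combining these bounds with (E2) and (11),

$$(m+1)\gamma\ge\tfrac1{15}\big(\tfrac a2\|v\|_1-\gamma\big)-2\kappa\big(2B\|v\|_1+\gamma\big).$$

Require $4\kappa B\le a/60$. Then $\|h_j-\Pi_Th_j\|_1\le C_3\gamma$, where $C_3=C_3(m,a)$. Composing the contractions $\Pi_T$ over the nearly invariant patterns gives

$$\|h_j-\Pi_{A_j}h_j\|_1\le2^nC_3\gamma. \tag{14}$$

**5. Conclusion.** Decrease $\gamma_0$ so that $m2^nC_3\gamma_0\le\varepsilon_0$. Lemma 7 provides a matching $\pi$, which satisfies (10) by (13) and Lemma 4(b). For closed $Q$, Lemma 7 then shows that $\psi=\Pi_Qh_{\pi(Q)}$ is $\Lambda$-bi-Lipschitz.

For $j\in\pi(Q)$ we have $A_j\subseteq Q$, so $\|h_j-\Pi_Qh_j\|_1\le2\|h_j-\Pi_{A_j}h_j\|_1$. The density of $Z$ is at most $B$, and (14) gives

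$$\mathrm{Err}_Q^\Lambda(g)\le B\sum_{j\in\pi(Q)}\|h_j-\Pi_Qh_j\|_1\le C\gamma.\qquad\square$$

### C.3 Proof of Theorem 3

**1. A Family of Mixing Functions.** Choose $i\in Q$ and $i'\notin Q$. Let $\ell$ be the smallest even positive integer with $\ell^n\ge8N$, and put $\varepsilon=1/\ell$. Divide the half-cube $\{x_{i'}\le1/2\}$ into $M=\ell^n/2\ge4N$ cells $W$ of side $\varepsilon$, with lower corners $x_W$. Fix a nonzero smooth function $\varphi\ge0$ with compact support in $(0,1)^n$. For $\theta\in\{0,1\}^M$, define

$$k_\theta(x)=x+c_0\varepsilon^r\sum_W\theta_W\,\varphi\Big(\frac{x-x_W}{\varepsilon}\Big)\,e_i .$$

For small $c_0=c_0(n,r)$, this is a diffeomorphism that maps each cell onto itself and has Jacobian determinant in $[1/2,2]$. Moreover, $f_\theta=k_\theta^{-1}\in\mathcal F$.

**2. One Encoder Fits Few Models.** Fix a map $\hat g$ and an output set $K$. Suppose its error in (6) is below $\gamma$ under both $\theta$ and $\theta'$, with maps $\psi$ and $\psi'$. The density of $X$ is at least $1/2$, so

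$$\int\|\hat g_K(x)-\psi(k_\theta(x)_Q)\|\,dx\le2\gamma,$$

and likewise for $(\theta',\psi')$. Both $k_\theta$ and $k_{\theta'}$ are the identity on $\{x_{i'}>1/2\}$. Since $i'\notin Q$, integrating over that half gives $\|\psi-\psi'\|_1\le8\gamma$. The triangle inequality and a change of variables now give

$$\int\|\psi(k_\theta(x)_Q)-\psi(k_{\theta'}(x)_Q)\|\,dx\le2\gamma+2\gamma+16\gamma .$$

The left side is at least $\Lambda^{-1}c_0\varepsilon^{r+n}\|\varphi\|_1\,d_H(\theta,\theta')$, where $d_H$ is Hamming distance. Taking

$$\gamma=\frac{c_0\|\varphi\|_1\varepsilon^r}{640\Lambda}\ge c_1N^{-r/n}$$

therefore forces $d_H(\theta,\theta')\le M/16$.

**3. Unseen Cells.** Draw $\theta$ uniformly. Condition on the latents, the masks, the estimator's internal randomness, and the bits of the cells that contain a sampled latent. These determine $\hat g$. The remaining $M'\ge M-2N\ge M/2\ge2N$ bits are independent and uniform.

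By Step 2, success with a given $K$ requires these bits to lie within Hamming distance $M'/8$ of a fixed vector. Hoeffding's inequality bounds this probability by $\exp(-2(3/8)^2M')\le e^{-N/2}$. A union bound over $K$ shows that the success probability, averaged over $\theta$, is at most $2^me^{-N/2}$. Some $\theta$ therefore satisfies the same bound. □
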